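# A CONVERSE THEOREM FOR ADDITIVE COEFFICIENT MODELS UNDER LOCATION-SCALE STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Additive coefficient models can be estimated at the univariate rate. A converse is proved for all regression models that are closed under positive multiples and under averaging over bounded random changes of origin and scale, and whose members grow at most like $|x|^\gamma$. The model need not be linear, convex or parametrized. The data are i.i.d., with Gaussian errors and a design density bounded above and below on a cube. For Hölder smoothness $\beta>1+\gamma$, such a model has minimax mean square error $O(n^{-2\beta/(2\beta+1)})$ if and only if its members are additive coefficient functions, with monomials of degree at most $\gamma$ as regressors and a bounded number of linear indices as tuning variables. If the predictors may be rescaled separately, the tuning variables are the predictors themselves, and $\beta>1+\gamma/2$ suffices. Both thresholds are sharp for $\gamma>0$. Under separate rescaling, every such model containing a nonpolynomial function also has an integer dimension $D$, and its minimax rate is $n^{-2\beta/(2\beta+D)}$ whenever $\beta\ge D+\gamma$.

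*Key words and phrases:* Additive coefficient model, curse of dimensionality, dimensionality reduction principle, minimax rate, projection pursuit, shape restriction.

## 1. Introduction

A regression function of $d$ predictors with smoothness $\beta$ can be estimated with mean square error of order $n^{-2\beta/(2\beta+d)}$, and no better (Stone (1982)). The usual remedy is to assume a structure. Stone (1985) showed that additivity restores the univariate rate $n^{-2\beta/(2\beta+1)}$, and proposed the heuristic principle that the rate is governed by the dimensionality of the model. The principle has been confirmed one model at a time, for instance for projection pursuit (Chen (1991)) and functional ANOVA (Stone (1994), Huang (1998)).

Xue and Yang (2006) used polynomial splines to obtain the univariate rate in the additive coefficient model

$$m(\mathbf X,\mathbf T)=\sum_{l=1}^{d_1}\Big\{\alpha_{l0}+\sum_{s=1}^{d_2}\alpha_{ls}(X_s)\Big\}T_l, \tag{1.1}$$

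which contains the linear, additive and varying coefficient models. Lee, Mammen and Park (2012) allowed a predictor to be both a regressor $T_l$ and a tuning variable $X_s$. Fan, Yao and Cai (2003) used an unknown linear index as the tuning variable of a varying coefficient model.

Such results give sufficient conditions. They leave open whether some quite different structure would do as well. In this paper we answer that question for *stable* models of polynomial growth. Stability means that the model remains correct when the predictors are recorded with a random origin and a random scale. The models named above have this property once an intercept is included, and so do the monotone, convex and supermodular models. Models with a nonlinear link around an additive function generally do not, and are outside our scope.

For models of at most linear growth the results read as follows. If $\beta>2$, a stable model has the univariate rate exactly when its members have the form (1.1), with regressors $1,x_1,\ldots,x_d$ and a bounded number of linear indices as tuning variables. If the predictors can be rescaled separately and $\beta>3/2$, the tuning variables must be the predictors themselves. Both statements fail at the threshold and below it. In the second setting we also prove Stone's principle for all models at once, above an explicit and sharp smoothness level.

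We know of no earlier theorem that deduces the form of a model from its minimax rate. The closest work is that of Pinkus (1996), who described the closed *linear* spaces of continuous functions that are invariant under translations and coordinatewise dilations. Invariance under changes of units has also been used to design learning methods (Villar, Yao, Hogg, Blum-Smith and Dumitrascu (2023)).

The difficulty here is that only nonnegative mixtures of a single unknown function are available. We synthesize many nearly orthogonal bumps from signed mixtures, and make the mixing density nonnegative by adding a broad smooth one. The size of the resulting background determines the thresholds. Building bumps from translates and dilates is the idea behind Calderón's formula and the minimality of Besov spaces (Meyer (1992)). Our bumps resemble the ridgelets of Candès (1999), and nearly orthogonal ridge functions were used for entropy lower bounds by Siegel and Xu (2024). The upper bounds use established methods, including Maiorov's (1999) application of Warren's (1968) theorem to ridge functions. They concern rates only, and no computational claim is made.

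Section 2 defines stable models and relates their form to their spectra. Section 3 states the rates and the characterization. Section 4 gives examples. The assumptions on the data and the remaining proofs are in the Appendix.

## 2. The Model

Let $d\ge2$ and $\chi=[0,1]^d$. We observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\ldots,n, \tag{2.1}$$

where $X_i\in\chi$ collects all predictors. A *model* $\mathcal M$ is a nonempty set of real continuous functions on $R^d$. A function has *growth* $\gamma\ge0$ if $|m(x)|\le C_m(1+|x|)^\gamma$ for some $C_m$. A model has growth $\gamma$ if each member does; no common bound on $C_m$ is required. Put $r=\lfloor\gamma\rfloor$.

**Definition.** The model $\mathcal M$ is *stable* if, together with $m$, it contains

$$x\mapsto\int m(b+tx)\,d\mu(b,t) \tag{2.2}$$

for every finite nonnegative measure $\mu$ with compact support in $R^d\times[0,\infty)$. It is *coordinatewise stable* if the same holds with $t\in[0,\infty)^d$ and with $tx$ replaced by $t\circ x=(t_1x_1,\ldots,t_dx_d)$.

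We call (2.2) a *mixture* of $m$. For a probability measure $\mu$, it is the regression function on $X$ when the response depends on $b+tX$ and $(b,t)\sim\mu$ is independent of $X$. The total mass of $\mu$ accounts for the unit of $Y$. Any convex cone that is closed under locally uniform limits and under deterministic changes of origin and scale is stable. Unions of stable models are stable, and the members of growth $\gamma$ in a stable model form a stable model.

Smoothness is imposed on $\chi$ only. Let $\|\cdot\|_\beta$ be the Hölder norm of order $\beta>0$ on $\chi$, and $\|\cdot\|_2$ the Lebesgue $L_2(\chi)$ norm. Define

$$\mathcal M_\beta=\{m\in\mathcal M:\|m\|_\beta\le1\},\qquad \mathcal R_n(\mathcal M_\beta)=\inf_{\hat m}\sup_{m\in\mathcal M_\beta}E\|\hat m-m\|_2^2,$$

the infimum being over all estimators. We say that $\mathcal M_\beta$ *has the univariate rate* if $\mathcal R_n(\mathcal M_\beta)=O(n^{-2\beta/(2\beta+1)})$.

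For $J\ge1$, let $\mathcal A(J,\gamma)$ be the set of functions

$$m(x)=\sum_{|a|\le r}\Big\{\sum_{j=1}^J\alpha_{aj}(\theta_j^Tx)\Big\}x^a. \tag{2.3}$$

Here $a$ is a multi-index, the $\alpha_{aj}$ are continuous, and the unit vectors $\theta_j$ may depend on $m$. For $\gamma=1$ this is (1.1) with regressors $1,x_1,\ldots,x_d$ and tuning variables $\theta_j^Tx$.

The *spectrum* of a function of polynomial growth is the support of its distributional Fourier transform $\mathcal Fm$. Since $\mathcal Fm$ has finite order, any polynomial that vanishes on the spectrum has a power that annihilates $\mathcal Fm$.

**Lemma 1.** *Let $m$ be continuous with growth $\gamma$, and let $\theta_1,\ldots,\theta_J$ be pairwise nonparallel unit vectors. Then $m$ has the form* (2.3) *with these vectors if and only if its spectrum lies in the union of the lines $R\theta_j$.*

**Proof.** A function (2.3) is annihilated by $\prod_j(v_j^T\nabla)^{r+1}$ whenever $v_j\perp\theta_j$. If $\xi$ is on none of the lines, we can choose all $v_j^T\xi\ne0$, so $\xi$ is not in the spectrum.

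Conversely, let $h$ be smooth, radial, compactly supported and equal to 1 near 0. Let $q_1,\ldots,q_J$ be a smooth even partition of unity on the sphere, with $q_j=0$ near $\pm\theta_i$ for $i\ne j$. For integers $k$, define $m_{jk}$ by

$$\mathcal Fm_{jk}(\xi)=\{h(2^{-k}\xi)-h(2^{1-k}\xi)\}\,q_j(\xi/|\xi|)\,\mathcal Fm(\xi).$$

This function is smooth, has growth $\gamma$, and has its spectrum in $R\theta_j$. It is therefore a polynomial along $\theta_j^\perp$, of degree at most $r$. For $k\le0$,

$$|\partial^am_{jk}(x)|\le C2^{k|a|}(2^{-k}+|x|)^\gamma ,$$

and the function with transform $h(2^{-k}\xi)\mathcal Fm$ obeys the same bound. For $|a|=r+1>\gamma$ the bound is summable over $k\le0$, locally uniformly in $x$.

Subtract from each $m_{jk}$ with $k\le0$ its Taylor polynomial of degree $r$ at 0. The sum over all $k$ then converges to a distribution $u_j$, which is a polynomial of degree at most $r$ along $\theta_j^\perp$. All derivatives of order $r+1$ of $m-\sum_ju_j$ vanish. Absorbing this polynomial in $u_1$ gives (2.3) with distributional coefficients.

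It remains to show that $u_j$ is continuous. For $i\ne j$ choose $v_i\perp\theta_i$ with $v_i^T\theta_j\neq0$. Put $S_if(x)=\int f(x-sv_i)\zeta(s)ds$, where $\zeta$ is smooth and compactly supported, with integral 1 and vanishing moments of orders $1,\ldots,r$. Then $S_iu_i=u_i$, while $S_iu_j$ is smooth. Hence $u_j$ differs by a smooth function from the continuous function $\prod_{i\ne j}(1-S_i)m$. ∎

The *dimension* $D$ of a coordinatewise stable model of growth $\gamma$ is the largest number of nonzero coordinates of a point in the spectrum of a member. We put $D=0$ if all members are polynomials.

**Lemma 2.** *Every member of such a model can be written as*

$$m(x)=\sum_{|S|\le D}\ \sum_{a\in\{0,\ldots,r\}^d}\alpha_{aS}(x_S)\,x^a,\qquad \|\alpha_{aS}\|_\beta\le C\|m\|_\beta, \tag{2.4}$$

*where $S$ ranges over subsets of $\{1,\ldots,d\}$ and $C$ does not depend on $m$.*

**Proof.** Let $|S|=D+1$. As $\prod_{s\in S}\xi_s$ vanishes on the spectrum, $\prod_{s\in S}\partial_s^{k_s}m=0$ for some exponents $k_s$. All derivatives of a mollified version of $m$ have growth $\gamma$, and a polynomial in $x_s$ of growth $\gamma$ has degree at most $r$. So each $k_s$ can in turn be replaced by $r+1$.

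Let $I_s$ be polynomial interpolation in $x_s$ at $r+1$ fixed nodes in $[0,1]$. Then $\prod_{s\in S}(1-I_s)$ annihilates the mollified functions, and hence $m$. Expanding $m=\prod_s\{I_s+(1-I_s)\}m$ expresses $m$ as a fixed linear combination of the functions $\prod_{s\notin S}I_sm$ with $|S|\le D$. Their coefficients are linear combinations of restrictions of $m$ to coordinate sections through the nodes, which gives (2.4). ∎

## 3. Rates of Convergence

### 3.1. Stable models

**Theorem 1.** *Assume* (C1) *and* (C2) *in the Appendix, and let $\mathcal M$ be a stable model of growth $\gamma$.*

(i) *If $\mathcal M\subset\mathcal A(J,\gamma)$, then $\mathcal M_\beta$ has the univariate rate for every $\beta>0$.*

(ii) *If $\beta>1+\gamma$ and $\mathcal M\not\subset\mathcal A(J,\gamma)$, then*

$$\limsup_{n\to\infty}\ n^{2\beta/(2\beta+1)}\,\mathcal R_n(\mathcal M_\beta)\ \ge\ c\,J^{(2\beta-2)/(2\beta+1)},$$

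*where $c>0$ depends on neither $\mathcal M$ nor $J$.*

*Consequently, for $\beta>1+\gamma$, $\mathcal M_\beta$ has the univariate rate if and only if $\mathcal M\subset\mathcal A(J,\gamma)$ for some $J$.*

Thus a risk bound on one cube, at one level of smoothness, determines the form of every member on all of $R^d$. The constant in the bound limits the number of tuning variables.

### 3.2. Coordinatewise stable models

**Theorem 2.** *Assume* (C1) *and* (C2)*, and let $\mathcal M$ be coordinatewise stable, with growth $\gamma$ and dimension $D\ge1$. For $\beta>0$ put $\bar\beta=\max(\beta,D+\gamma)$. There are constants $c,C>0$, which may depend on $\mathcal M$, such that for all large $n$*

$$c\,n^{-2\bar\beta/(2\bar\beta+D)}\le\mathcal R_n(\mathcal M_\beta)\le C\,n^{-2\beta/(2\beta+D)}. \tag{3.1}$$

*In particular, the minimax rate is $n^{-2\beta/(2\beta+D)}$ when $\beta\ge D+\gamma$.*

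**Corollary 1.** *Assume* (C1) *and* (C2)*. Let $\mathcal M$ be coordinatewise stable with growth $\gamma$, and let $\beta>1+\gamma/2$. Then $\mathcal M_\beta$ has the univariate rate if and only if every member of $\mathcal M$ has the form*

$$m(x)=\sum_{|a|\le r}\Big\{\sum_{s=1}^d\alpha_{as}(x_s)\Big\}x^a \tag{3.2}$$

*with continuous $\alpha_{as}$. Otherwise the risk exceeds the univariate rate by a positive power of $n$.*

**Proof.** By Lemma 1, (3.2) holds for all members if and only if $D\le1$. In that case Theorem 1(i) applies. If $D\ge2$, then $\bar\beta/D=\max(\beta/D,\,1+\gamma/D)<\beta$, and the lower bound in (3.1) applies. ∎

### 3.3. Sharpness of the thresholds

**Theorem 3.** *Assume* (C1) *and* (C2).

(i) *For every $\gamma\ge0$ there is a convex stable model of growth $\gamma$ that lies in no $\mathcal A(J,\gamma)$ and has the univariate rate for all $\beta\le1+\gamma$.*

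(ii) *For every $\gamma>0$ and $1\le D\le d$ there is a convex coordinatewise stable model, of growth $\gamma$ and dimension $D$, whose risk has the order of the lower bound in* (3.1) *for all $\beta>0$.*

Part (i) shows that the threshold in Theorem 1 is exact. For $\gamma>0$, part (ii) shows the same for the threshold $D+\gamma$ in Theorem 2 and, with $D=2$, for the threshold in Corollary 1.

## 4. Examples

### 4.1. Varying coefficient models

Split the predictors into $\mathbf X$ and $T_2,\ldots,T_{d_1}$, and let $T_1\equiv1$. Consider any coordinatewise stable model consisting of functions $\sum_l\alpha_l(\mathbf X)T_l$ with bounded continuous $\alpha_l$. It has growth 1.

Suppose it has the univariate rate for some $\beta>3/2$. By Corollary 1 and Lemma 1, the spectrum of each member lies in the coordinate axes. The same holds for each $\alpha_l$, since neither differentiation nor multiplication by a coordinate enlarges a spectrum. Lemma 1 with $\gamma=0$ now shows that $\alpha_l$ is additive. So within this class, (1.1) is the largest model with the univariate rate. This covers all smoothness levels $\beta=2,3,\ldots$ considered by Xue and Yang (2006).

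### 4.2. Shape restrictions

The bounded continuous functions that are monotone, or supermodular, or entirely monotone form coordinatewise stable models. Each contains a product of $d$ normal distribution functions, so $D=d$. Theorem 2 gives the full $d$-variate rate for $\beta\ge d$, and the lower bound $cn^{-2/3}$ for $\beta\le d$.

Fang, Guntuboyina and Sen (2021) obtained the rate $n^{-2/3}$, up to logarithms, for entirely monotone regression on a lattice. By Theorem 2, for $\beta\le d$ no coordinatewise stable model of bounded functions with dimension $d$ has a better exponent.

### 4.3. The role of the hypotheses

Invariance under deterministic changes of units cannot replace stability. Consider the products $m=\prod_sg_s(x_s)$ of bounded continuous functions. Let $|m|$ attain its maximum on $\chi$ at $x^*$, put $A=m(x^*)$, and let $f_s$ be the restriction of $m$ to the $s$th coordinate line through $x^*$. If $A\neq0$, then $m=A^{1-d}\prod_sf_s$, which is a Lipschitz function of $(A,f_1,\ldots,f_d)$ on $\{|f_s|\le|A|\}$. By (A.2) and Lemma A.1 the model has the univariate rate. Yet it contains $e^{-|x|^2}$, whose spectrum is $R^d$. Horowitz and Mammen (2007) give other unstable models with this rate.

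The growth condition cannot be dropped either. The functions $m(x)=\int e^{t^Tx}d\mu(t)$, with $\mu\ge0$ compactly supported in $[0,\infty)^d$, form a coordinatewise stable model. If $m\le1$ on $\chi$, then $|m(z)|\le1$ whenever all $\mathrm{Re}\,z_s\le1$. Taylor expansion on rectangles refined dyadically toward the faces $x_s=1$, with Lemma A.1, gives risk $O(n^{-1}\log^{2d+1}n)$. When $\mu\ne0$ has a density, no nonzero differential operator with constant coefficients annihilates $m$, so $m$ is not of the form (2.3).

## Appendix

### A.1. Assumptions and notations

(C1) *The $X_i$ are i.i.d. on $\chi$, with a density between positive constants $c_1$ and $c_2$.*

(C2) *The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the $X_i$.*

The lower bounds carry over to any larger family of data distributions, such as a family of mixing processes that contains this one.

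Throughout, $w$ is a smooth probability density supported in $[1,2]$. The function $\eta$ is smooth with values in $[0,1]$; it equals 1 on the unit ball and 0 outside the ball of radius 2. For $R\ge1$,

$$|\partial^af|\le R^{|a|}\ \text{ on }\chi\text{ for all }|a|\le\lceil\beta\rceil\quad\text{implies}\quad\|f\|_\beta\le CR^\beta. \tag{A.1}$$

Let $H(\epsilon,\mathcal G)$ be the logarithm of the $\epsilon$-covering number of $\mathcal G$ in $L_2$. A Hölder ball of order $\beta$ on $[0,1]^D$ satisfies

$$H(\epsilon,\mathcal G)\le C\epsilon^{-D/\beta} \tag{A.2}$$

(Kolmogorov and Tikhomirov (1961)).

### A.2. Technical lemmas

The first two lemmas are standard. The second is a form of Assouad's lemma (Tsybakov (2009)).

**Lemma A.1.** *For all $\epsilon>0$, $\mathcal R_n(\mathcal M_\beta)\le C\{\epsilon^2+H(\epsilon,\mathcal M_\beta)/n\}$.*

**Proof.** Take a minimal $\epsilon$-net, clip its members to $[-1,1]$, and let $\hat m$ be the least squares fit among them. Put $Z(f)=\sum_i[\{Y_i-f(X_i)\}^2-\varepsilon_i^2]$. Since $|f-m|\le2$,

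$$Ee^{-Z(f)/(4\sigma^2)}=\big[Ee^{-(f-m)^2(X_1)/(8\sigma^2)}\big]^n\le e^{-cn\|f-m\|_2^2}.$$

Summing over the net and using Jensen's inequality gives $cnE\|\hat m-m\|_2^2\le H+EZ(\hat m)/(4\sigma^2)$. Comparison with the net point nearest to $m$ gives $EZ(\hat m)\le c_2n\epsilon^2$. ∎

**Lemma A.2.** *Let $B,e_1,\ldots,e_N$ be functions on $\chi$ with $\|e_j\|_2^2\le\sigma^2/(4c_2n)$ and $\|\sum v_je_j\|_2^2\ge s^2\sum v_j^2$ for all $v$. Suppose $m_\omega=B+\sum\omega_je_j$ is the restriction of a member of $\mathcal M_\beta$ for at least $7/8$ of the vectors $\omega\in\{-1,1\}^N$. Then $\mathcal R_n(\mathcal M_\beta)\ge Ns^2/8$.*

**Proof.** Changing one sign changes the law of the data by at most $1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation. For uniform $\omega$, any estimator of $\omega$ therefore has at least $N/4$ wrong signs on average. The excluded vectors account for at most $N/8$. Given $\hat m$, let $m_{\hat\omega}$ be the nearest of the $m_\omega$. Then $\|\hat m-m_\omega\|_2^2\ge\|m_{\hat\omega}-m_\omega\|_2^2/4$, which is at least $s^2$ times the number of wrong signs. ∎

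The next lemma turns any function with spectrum near a line into a bump around a hyperplane. Its constants do not depend on the function.

**Lemma A.3.** *Let $R\ge2$, $p\ge0$ and $|\theta|=1$. Let $G$ be real and continuous, with $G(0)=1$ and $|G(x)|\le(1+|x|)^p$. Suppose its spectrum is within distance 1 of $\{s\theta:R\le|s|\le2R\}$. Then $\Psi(x)=\int G(tx)w(t)dt$ satisfies*

$$|\partial^a\Psi(x)|\le CR^{|a|}(1+R|\theta^Tx|)^{-2}(1+|x|)^{p+2}, \tag{A.3}$$

*and $\Psi(x)\ge1/2$ when $R|\theta^Tx|\le c$ and $|x|\le c$. Here $c$ depends only on $d,p$, and $C$ only on $d,p,a$.*

**Proof.** Use the coordinates $u=R\theta^Tx$ and $z=x-(\theta^Tx)\theta$. In them the spectrum of $G$ lies in the fixed set $\{1/2\le|\xi_u|\le3,\ |\xi_z|\le1\}$. Hence $G=\partial_u^2F$, where $F$ is the convolution of $G$ with a fixed Schwartz function. Every $(u,z)$-derivative of $F$ is bounded by $C(1+|x|)^p$. Holding $z$ fixed in the directional derivative $z^T\nabla_z$, we have

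$$u^2G(tu,tz)=\Big(\frac d{dt}-z^T\nabla_z\Big)^2F\,\Big|_{(tu,tz)}.$$

Integration by parts in $t$ gives $(1+u^2)|\Psi|\le C(1+|x|)^{p+2}$. The same argument applies to each $(u,z)$-derivative of $\Psi$, with $w(t)$ replaced by $t^{|a|}w(t)$. This proves (A.3). The last assertion follows from $\Psi(0)=1$ and the bound on the $(u,z)$-gradient. ∎

**Lemma A.4.** *There is $\Lambda=\Lambda(d,p)\ge1$ with the following property. Let $\Theta$ be a set of unit vectors whose lines make pairwise angles of at least $\Lambda/R$. For each $\theta\in\Theta$ let $\Psi_\theta$ be as in Lemma* A.3. *With $x_0$ the center of $\chi$, put*

$$e_{\theta j}(x)=\Psi_\theta(x-x_0-j\Lambda\theta/R),\qquad 0\le j\le R/(8\Lambda).$$

*Then, for all coefficients $v$ and all signs $\omega$,*

$$\|e_{\theta j}\|_2^2\le\frac CR,\qquad\Big\|\sum_{\theta,j}v_{\theta j}e_{\theta j}\Big\|_2^2\ge\frac cR\sum_{\theta,j}v_{\theta j}^2,\qquad\Big\|\sum_j\omega_{\theta j}e_{\theta j}\Big\|_\beta\le CR^\beta, \tag{A.4}$$

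*with constants depending only on $d,p,\beta$.*

**Proof.** The first and third bounds follow from (A.3) and (A.1). For the second, put $\eta_0(x)=\eta(4(x-x_0))$, which is supported in $\chi$, and $F_\theta=\sum_jv_{\theta j}e_{\theta j}$. By Lemma A.3,

$$\int\eta_0e_{\theta j}^2\ge\frac cR,\qquad\int\eta_0|e_{\theta j}e_{\theta j'}|\le\frac CR(1+\Lambda|j-j'|)^{-2}.$$

So $\int\eta_0F_\theta^2\ge c|v_\theta|^2/R$ for all large $\Lambda$, where $v_\theta=(v_{\theta j})_j$.

Fix a real Schwartz function $\varphi$ with spectrum in the unit ball, $\varphi(0)=1$, and $\varphi>0$ on $\chi$. The second displayed bound also holds with $\varphi^2$ in place of $\eta_0$. Hence $\int_{R^d}(\varphi F_\theta)^2\le C|v_\theta|^2/R$.

The spectrum of $\varphi F_\theta$ is within distance 3 of $\{s\theta:R\le|s|\le4R\}$. If two lines make an angle $\vartheta\ge\Lambda/R$ and $\Lambda\ge24$, the two spectra are at least $R\vartheta/3$ apart. The Fourier transform of $\eta_0/\varphi^2$ decays rapidly, so Plancherel's theorem gives

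$$\Big|\int\eta_0F_\theta F_{\theta'}\Big|\le C(R\vartheta)^{-d}\,|v_\theta||v_{\theta'}|/R.$$

At most $C2^{i(d-1)}$ of the lines are within angle $2^i\Lambda/R$ of a given one. Thus $\sum_{\theta'\ne\theta}(R\vartheta)^{-d}\le C\Lambda^{-d}$. For large $\Lambda$ the cross terms are at most half the diagonal terms. ∎

**Lemma A.5.** *For every $\beta>0$, $H(\epsilon,\mathcal A(J,\gamma)_\beta)\le C\epsilon^{-1/\beta}$.*

**Proof.** Let $\Pi_k$ be the projection in $L_2(\chi)$ onto the polynomials of degree at most $k$. Let $\alpha^{(-i)}$ denote successive primitives of $\alpha$. Repeated integration by parts in the variables with $\theta_s\ne0$ gives

$$\int_\chi x^a\alpha(\theta^Tx)dx=\sum_{v\in\{0,1\}^d}\ \sum_{i=1}^{|a|+d}c_{avi}(\theta)\,\alpha^{(-i)}(\theta^Tv).$$

For a given pattern of zeros in $\theta$, $c_{avi}$ is a polynomial of degree at most $|a|+d$ in the reciprocals of the nonzero $\theta_s$. Fix one of the finitely many patterns for $\theta_1,\ldots,\theta_J$, and collect the reciprocals in a vector $\tau$ of length at most $Jd$. For $m$ of the form (2.3), the coordinates of $\Pi_km$ in an orthonormal basis then lie in the range of a matrix $A(\tau)$. This matrix has at most $Ck$ columns, and its entries are polynomials of degree at most $Ck$.

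We next cover these ranges. Let $\Gamma=AA^T$, and let $s_i$ be the sum of its principal minors of order $i$, with $s_0=1$. Where $\Gamma$ has rank $\ell$, we have $s_\ell>0$, and the projector on its range is

$$I-s_\ell^{-1}\sum_{i=0}^\ell s_{\ell-i}(-\Gamma)^i.$$

Let $0<\delta<1$. Comparing each entry with a fine grid shows that this projector is determined, to within $\delta$ in operator norm, by the signs of at most $(2k/\delta)^C$ polynomials in $\tau$ of degree at most $Ck^2$. Now $s$ real polynomials of degree at most $\Delta$ in $q$ variables have at most $(C\Delta s)^q$ sign patterns in $\{-1,0,1\}^s$ (Warren (1968), Pollack and Roy (1993)). Hence there is a family of at most $(2k/\delta)^C$ subspaces, each of dimension at most $Ck$, such that for every $m\in\mathcal A(J,\gamma)_\beta$, $\Pi_km$ is within $\delta$ of one of them.

Fix an integer $L\ge1$, and put $\delta=2^{-L(\beta+1)}$ and $\Pi_{1/2}=0$. Jackson's theorem gives $\|m-\Pi_km\|_2\le Ck^{-\beta}$. For $0\le l\le L$, the block $(\Pi_{2^l}-\Pi_{2^{l-1}})m$ therefore has norm at most $C2^{-l\beta}$. It is also within $\delta$ of one of $2^{CL}$ subspaces of dimension at most $C2^l$. Covering it to accuracy $C2^l\delta$ costs entropy $CL+C2^l(1+L-l)$. Summing over $l$ gives accuracy $C2^{-L\beta}$ with entropy $C2^L$. ∎

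The last lemma is needed only for Theorem 3. Fix an integer $q>\gamma+1$. Take Alpert's (1993) orthonormal basis of $L_2[0,1]$, consisting of piecewise polynomials of degree less than $q$. Level 0 spans the polynomials of degree less than $q$. Level $j\ge1$ has $q$ functions supported on each dyadic interval of length $2^{1-j}$, all orthogonal to those polynomials. Let $\psi_{jk}$, $j=(j_1,\ldots,j_D)$, be the tensor products, and put

$$[f]_j=2^{(j_1+\cdots+j_D)/2}\sum_k|\langle f,\psi_{jk}\rangle|.$$

**Lemma A.6.** *Let $\gamma>0$ or $D=1$, and put $\nu=1+\gamma/D$. The class $\mathcal B$ of functions on $[0,1]^D$ with $[f]_j\le2^{-\gamma\max_sj_s}$ for all $j$ satisfies $H(\epsilon,\mathcal B)\le C\epsilon^{-1/\nu}$ for all $\epsilon>0$.*

**Proof.** The class is bounded in $L_2$, so only small $\epsilon$ matters. For $U\ge1$ put $\delta=U^{-\nu-1/2}$, and round each coefficient toward zero to a multiple of $\delta$. Write $l=\sum_sj_s$. Level $j$ has $N_j\le C2^l$ coefficients. After division by $\delta$, their absolute values sum to at most $K_j=2^{-l/2-\gamma\max j_s}/\delta$.

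Fix $\vartheta\in(0,1)$. The squared rounding error at level $j$ is at most $\delta^2\min(N_j,K_j)\le\delta^2N_j^{1-\vartheta}K_j^\vartheta$. For every $\lambda>0$, the number of possible rounded vectors is at most $e^{\lambda K_j}\coth^{N_j}(\lambda/2)$. Since $\log\coth(\lambda/2)\le C\lambda^{-\vartheta/(1-\vartheta)}$, optimizing over $\lambda$ bounds the logarithm of this number by $CN_j^{1-\vartheta}K_j^\vartheta$. Moreover

$$N_j^{1-\vartheta}K_j^\vartheta\le C2^l(U2^{-l})^{\vartheta(\nu+1/2)}\,2^{-\vartheta\gamma(\max j_s-l/D)}.$$

The last factor has a bounded sum over the $j$ with a given $l$. Use a fixed $\vartheta<1/(\nu+1/2)$ when $2^l\le U$, and a fixed $\vartheta>1/(\nu+1/2)$ otherwise. The total over $j$ is then at most $CU$. This gives accuracy $CU^{-\nu}$ with entropy $CU$. ∎

### A.3. Proof of the characterization

**Proof of Theorem 1.** Part (i) follows from Lemmas A.1 and A.5.

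For (ii), Lemma 1 provides $m\in\mathcal M$ whose spectrum contains nonzero points in $J$ pairwise nonparallel directions $\theta_1,\ldots,\theta_J$. Choose $\epsilon>0$ with

$$1+\gamma+2\epsilon(d+\gamma)<\beta. \tag{A.5}$$

Put $p=\gamma+(d+\gamma)/\epsilon$, and take $\Lambda$ and $\varphi$ from Lemma A.4 and its proof. We let $R\to\infty$. Constants $c_m,C_m$ may depend on $m$, $J$ and the chosen directions. Constants $c,C$ may not.

*Step 1: Directional filters.* Fix a real even Schwartz function $\kappa$ on the line, with $\mathcal F\kappa$ supported in $\{1\le|s|\le2\}$ and nonzero at $3/2$. Choose small closed spherical caps $S_i$ centered at $\theta_i$, so that all the sets $\pm S_i$ are disjoint. Let $q_i\ge0$ be smooth, supported in $S_i$ and positive at $\theta_i$. Put

$$Q_i(y)=\int q_i(\theta)\kappa(\theta^Ty)\,d\theta.$$

By polar coordinates, $\mathcal FQ_i(\xi)$ is a nonzero constant times

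$$|\xi|^{1-d}\,\mathcal F\kappa(|\xi|)\,\{q_i(\xi/|\xi|)+q_i(-\xi/|\xi|)\}.$$

So $Q_i$ is a Schwartz function with $\mathcal FQ_i(3\theta_i/2)\ne0$. Choose $t_i>0$ so that $m_i(x)=m(b_i+t_ix)$ has $3\theta_i/2$ in its spectrum. Then $m_i*Q_i\not\equiv0$, and we choose $b_i$ so that $(m_i*Q_i)(0)\ne0$.

For $\theta\in S_i$ put

$$K_\theta(y)=\kappa(\theta^Ty)\varphi(y/R),\qquad g_\theta=m_i*K_\theta.$$

The spectrum of $g_\theta$ is within $1/R$ of $\{s\theta:1\le|s|\le2\}$, and

$$|g_\theta(x)|\le C_mR^{d-1+\gamma}(1+|x|/R)^\gamma. \tag{A.6}$$

By dominated convergence, $\int q_i(\theta)g_\theta(0)d\theta\to(m_i*Q_i)(0)$. Hence $\int_{S_i}|g_\theta(0)|d\theta\ge c_m$ for large $R$.

*Step 2: Selection of directions.* In $S_i$, repeatedly select a maximizer of $|g_\theta(0)|$ among the directions at angle at least $\Lambda/R$ from those already selected. This produces at most $CR^{d-1}$ directions, with values $\lambda_1\ge\lambda_2\ge\cdots$. Every $\theta\in S_i$ is within $\Lambda/R$ of a selected direction whose value is at least $|g_\theta(0)|$. Therefore $\sum_k\lambda_k\ge c_mR^{d-1}$, and some index $M_i$ satisfies $M_i\lambda_{M_i}\ge c_mR^{d-1}/\log R$.

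If some $M_i\ge J$, let $\Theta$ consist of the first $M_i$ directions in that cap. Otherwise let $\Theta$ consist of the first direction in each of the $J$ caps. In both cases $\Theta$ is separated as in Lemma A.4 for large $R$. Its size $M$ satisfies $J\le M\le CR^{d-1}$, and

$$|g_\theta(0)|\ge\lambda:=\frac{c_mR^{d-1}}{M\log R},\qquad\theta\in\Theta. \tag{A.7}$$

*Step 3: Normalization.* For $\theta\in\Theta$, let $x_\theta$ maximize $|g_\theta(x)|(1+|x|/R)^{-p}$. A maximizer exists by (A.6), since $p>\gamma$. Comparison with $x=0$ gives $|g_\theta(x_\theta)|\ge\lambda(1+|x_\theta|/R)^p$. With (A.6) and $\lambda\ge c_m/\log R$, this yields $|x_\theta|\le R^{1+\epsilon}$ for large $R$.

By maximality,

$$G_\theta(x)=g_\theta(x_\theta+Rx)/g_\theta(x_\theta)$$

satisfies $|G_\theta(x)|\le(1+|x|)^p$. It thus meets the conditions of Lemma A.3. Let $e_{\theta j}$ be the resulting bumps of Lemma A.4. There are at least $MR/(8\Lambda)$ of them, and the constants in (A.4) do not depend on $m$.

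*Step 4: Nonnegative mixtures.* Unwinding the definitions gives

$$\sum_{\theta,j}\omega_{\theta j}e_{\theta j}(x)=\sum_{i=1}^J\iint m_i\{tR(x-x_0)-y\}\,k_i(t,y)\,w(t)\,dy\,dt, \tag{A.8}$$

where

$$k_i(t,y)=\sum_{\theta\in\Theta\cap S_i}\sum_j\omega_{\theta j}\frac{K_\theta(y+x_\theta-tj\Lambda\theta)}{g_\theta(x_\theta)}.$$

Put $\rho=R^{1+2\epsilon}$, and define $\tilde e_{\theta j}$ by inserting the factor $\eta(y/\rho)$ in (A.8). For $|y|\ge\rho$, the argument of $K_\theta$ has length at least $|y|/2$. There $K_\theta$ and its derivatives are $O\{(|y|/R)^{-k}\}$ for every $k$. Moving $x$-derivatives onto the kernel shows that $\|\tilde e_{\theta j}-e_{\theta j}\|_\beta$ decays faster than any power of $R$, uniformly in $\theta$ and $j$. As there are $O(R^d)$ bumps, (A.4) holds for the $\tilde e_{\theta j}$ when $R$ is large, with constants changed by a factor of at most 2.

The squares of the terms of $k_i(t,y)$ sum to at most $CM/\lambda^2$. For independent uniform signs, Hoeffding's inequality gives

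$$P\{|k_i(t,y)|>A/2\}\le2e^{-c\log^2R},\qquad A=\frac{\sqrt M\log R}{\lambda}.$$

The gradient of $k_i/A$ is bounded by a power of $R$. A union bound over a grid of polynomial size shows that, with probability tending to one, $|k_i(t,y)|\le A$ for all $i$, all $t\in[1,2]$ and all $|y|\le2\rho$. For such signs,

$$B(x)+\sum_{\theta,j}\omega_{\theta j}\tilde e_{\theta j}(x)=\sum_{i=1}^J\iint m_i\{tR(x-x_0)-y\}\,\{A+k_i(t,y)\}\,\eta(y/\rho)\,w(t)\,dy\,dt$$

is a mixture of $m$, and so belongs to $\mathcal M$. Here $B$ is the contribution of the constant $A$, and it does not depend on the signs.

Each $x$-derivative of $B$ can be moved onto $\eta(y/\rho)$, where it produces a factor $tR/\rho\le2$. By (A.7) and (A.5), for large $R$,

$$\|B\|_\beta\le C_mA\rho^{d+\gamma}\le C_mM^{3/2}R^{1+\gamma+2\epsilon(d+\gamma)}\log^2R\le M^{3/2}R^\beta.$$

*Step 5: The risk.* By (A.4), the sum of all signed bumps has Hölder norm at most $CMR^\beta$. With $\delta=cM^{-3/2}R^{-\beta}$, the function $\delta(B+\sum\omega_{\theta j}\tilde e_{\theta j})$ therefore lies in $\mathcal M_\beta$ for at least $7/8$ of the signs. Take $n=\lfloor c'R/\delta^2\rfloor$, with $c'>0$ small and independent of $m$. Lemma A.2 applies with $N\ge cMR$ and $s^2=c\delta^2/R$, and gives $\mathcal R_n(\mathcal M_\beta)\ge cM\delta^2$. Consequently

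$$n^{2\beta/(2\beta+1)}\mathcal R_n(\mathcal M_\beta)\ge cM(\delta R^\beta)^{2/(2\beta+1)}\ge cM^{(2\beta-2)/(2\beta+1)}.$$

Since $M\ge J$, $\beta>1$, and $n\to\infty$ with $R$, part (ii) follows. ∎

### A.4. Proof of the rate bounds

**Proof of Theorem 2.** The upper bound follows from Lemma 2, (A.2) and Lemma A.1.

For the lower bound, take $m\in\mathcal M$ with a spectral point $\xi$ whose nonzero coordinates form a set $S$ of size $D$. Constants may now depend on $m$. Let $Q$ be a real Schwartz function of $x_S$ whose transform is nonzero at $\xi_S$ and has compact support off the coordinate hyperplanes. The convolution of $m$ with $Q$ in the variables $x_S$ is not identically zero. After translating $m$ and multiplying $Q$ by a constant, it equals 1 at the origin. Put

$$f(x_S)=m(x_S,0),\qquad g=f*Q,\qquad\psi(z)=\int g(t\circ z)W(t)\,dt,\qquad W(t)=\prod_{s\in S}w(t_s).$$

Then $f\in\mathcal M$ and $\psi(0)=1$.

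For every multi-index $a$ we have $g=\partial^aF_a$, where $F_a$ is the convolution of $f$ with a Schwartz function. Thus $z^ag(t\circ z)=\partial_t^a\{F_a(t\circ z)\}$, and integration by parts gives $|z^a\psi(z)|\le C_a(1+|z|)^\gamma$. The same argument applies to the derivatives of $\psi$. Hence $\psi$ is a Schwartz function.

Let $y_1,\ldots,y_N$ be the points of $\Lambda\mathbb Z^D$ in $[R/4,3R/4]^D$, and put $e_j(x)=\psi(Rx_S-y_j)$. Fix $\Lambda$ large and let $R\to\infty$. Then $N\asymp R^D$, and rapid decay with diagonal dominance gives

$$\|e_j\|_2^2\le CR^{-D},\qquad\Big\|\sum v_je_j\Big\|_2^2\ge cR^{-D}\sum v_j^2,\qquad\Big\|\sum\omega_je_j\Big\|_\beta\le CR^\beta. \tag{A.9}$$

There is a constant $A$ with $\sum_j|Q(y-t\circ y_j)|\le A$ for all $y$ and all $t\in[1,2]^D$. Put $\rho=4\sqrt DR$. For every sign vector,

$$\iint f(Rt\circ x_S-y)\Big\{A+\sum_j\omega_jQ(y-t\circ y_j)\Big\}\eta(y/\rho)W(t)\,dy\,dt=B+\sum_j\omega_j\tilde e_j$$

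belongs to $\mathcal M$, where $B$ is again the contribution of $A$. Without the cutoff $\eta$, $\tilde e_j$ would equal $e_j$. For $|y|\ge\rho$ we have $|y-t\circ y_j|\ge|y|/2$, so $\|\tilde e_j-e_j\|_\beta$ decays faster than any power of $R$. Thus (A.9) holds for the $\tilde e_j$. Moving derivatives onto $\eta$ gives $\|B\|_\beta\le CR^{D+\gamma}$.

Take $R=n^{1/(2\bar\beta+D)}$ and $\delta=cR^{-\bar\beta}$ with $c$ small. Then $\delta(B+\sum\omega_j\tilde e_j)\in\mathcal M_\beta$ and $\|\delta\tilde e_j\|_2^2\le\sigma^2/(4c_2n)$. Lemma A.2 gives $\mathcal R_n(\mathcal M_\beta)\ge c\delta^2$, which is the required bound. ∎

### A.5. Proof of sharpness

**Proof of Theorem 3.** Let $h(u)=e^{-u^2}$. For a univariate $f$, $j\ge1$ and $1\le i\le q$, Taylor's formula on each dyadic interval gives $[f]_j\le C2^{-j(i-1)}\int_0^1|f^{(i)}|$. Taking $i=1$ and $i=q$ gives the first bound in

$$[h(b+t\,\cdot)]_j\le C\min\{1,(t2^{-j})^\gamma\},\qquad\big[\,|b+t\,\cdot|^\gamma\big]_j\le C(t2^{-j})^\gamma,\qquad j\ge1. \tag{A.10}$$

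For the second, consider a dyadic interval at distance about $k$ interval lengths from $-b/t$. On it, $|b+tu|^\gamma$ is within $C(t2^{-j})^\gamma(1+k)^{\gamma-q}$ of a polynomial of degree less than $q$, and these errors are summable in $k$. By homogeneity we also have

$$\int_0^1|b+tu|^\gamma du\ge c(|b|+t)^\gamma. \tag{A.11}$$

For (ii), let $\mathcal M$ consist of all coordinatewise mixtures of

$$m^*(x)=1+\sum_{s\le D}|x_s|^\gamma+\prod_{s\le D}h(x_s).$$

A mixture of mixtures is a mixture, so $\mathcal M$ is coordinatewise stable. It is convex, has growth $\gamma$, and involves only $D$ variables. Its dimension is $D$: for $D=1$ because $m^*$ is not a polynomial, and for $D\ge2$ because of the Gaussian term.

If a mixture is at most 1 on $\chi$, then (A.11) gives $\int\{1+\sum_{s\le D}(|b_s|+t_s)^\gamma\}d\mu\le C$. The seminorms $[\cdot]_j$ are multiplicative over tensor products. By (A.10), $\mathcal M_\beta$ therefore lies in a fixed multiple of $\mathcal B$. Lemmas A.6 and A.1 give the risk bound $Cn^{-2\nu/(2\nu+1)}$ with $\nu=(D+\gamma)/D$. This matches the lower bound in (3.1) for $\beta\le D+\gamma$. For larger $\beta$ the two bounds in (3.1) already agree.

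For (i), let $\theta_1,\theta_2,\ldots$ be pairwise nonparallel unit vectors, none on the first axis. Let $\mathcal M$ consist of all mixtures (2.2) of

$$m^*(x)=1+|x_1|^\gamma+\sum_{k\ge1}2^{-k}h(\theta_k^Tx).$$

This model is convex and stable, and has growth $\gamma$. Off the first axis, $\mathcal Fm^*$ is a sum of positive measures on infinitely many lines. By Lemma 1, $m^*$ lies in no $\mathcal A(J,\gamma)$.

A member of $\mathcal M_\beta$ satisfies $\int\{1+(|b_1|+t)^\gamma\}d\mu\le C$. By (A.10) it equals

$$g_0(x_1)+\sum_{k\ge1}2^{-k}g_k(\theta_k^Tx),$$

where, after their domains are rescaled to $[0,1]$, all $g_k$ lie in a fixed multiple of the univariate class $\mathcal B$. Cover $g_k$ to accuracy $2^{k/2}\epsilon$. The sections of $\chi$ have bounded area, so the total error is at most $C\epsilon$. By Lemma A.6, the total entropy is at most

$$C\sum_{k\ge0}(2^{k/2}\epsilon)^{-1/(1+\gamma)}\le C\epsilon^{-1/(1+\gamma)}.$$

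Lemma A.1 now gives the univariate rate for every $\beta\le1+\gamma$. ∎
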